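# What the triply stochastic gradient learns: collapse and exact error floor of mini-batch risk correction in similar unlabeled classification

Claude

*Autonomous unpublished manuscript*

**Abstract** The triply stochastic gradient method for similar unlabeled (SU) classification corrects two partial risks that it estimates from the current sample. Since the correction is nonlinear, the objective being minimized depends on the batch size $b$. We determine which classifier this objective selects under the squared loss, with unlimited data and an unrestricted model. For $b=1$ and the absolute value correction, every minimizer predicts the majority class everywhere, whatever the distribution and the class prior. Every stationary point with outputs in $[-1,1]$ is such a minimizer. For large $b$, we find the worst-case excess classification error with its exact leading constant. It is approximately $1.36\,\pi_+\sqrt{\pi_-}/((\pi_+-\pi_-)\sqrt b)$. The ReLU correction halves this constant, and no consistent correction does better. The formula extends to positive unlabeled and unlabeled-unlabeled learning. Correcting the sum of the partial risks instead gives a convex objective with excess error $O(1/b)$.

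**Keywords** Weakly-supervised learning · SU classification · Risk correction · Mini-batch bias

## 1 Introduction

Many weakly-supervised methods express the classification risk as a signed combination of expectations over observable distributions. SU classification (Bao et al. 2018) does so with unlabeled points and pairs that share an unknown label. The resulting estimates can be negative, which is associated with overfitting. The usual response is to pass each partial risk through a non-negative correction function (Kiryo et al. 2017; Lu et al. 2020).

Shi et al. (2021) combined this correction with random features in a kernel method called TSGSU. One iteration uses one similar point and one unlabeled point. Their implementation uses the squared loss, the absolute value correction and batches of size 1000. Their analysis treats the stochastic gradient as unbiased for the corrected risk of the whole training set, so the batch size appears to affect only the speed of training.

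However, the sign of a partial risk on a batch need not be its sign on the whole training set. This raises a question that precedes convergence rates: *which classifier is the method trying to learn?* We answer it with unlimited data and an unrestricted model, so any remaining error is caused by the correction. Table 1 compares our answer with existing guarantees.

**Table 1** Guarantees for corrected risks

| Source | What is corrected | Conclusion |
|---|---|---|
| Kiryo et al. (2017), Lu et al. (2020) | Partial risks, whole sample | Consistent if the partial risks are bounded away from zero |
| Variance bound and Zhang (2004) | Partial risks, each batch | Excess error $O(b^{-1/4})$ |
| Theorem 1 | Partial risks, $b=1$, absolute value | Always the majority classifier |
| Theorem 2 | Partial risks, each batch | Worst case $\Theta(b^{-1/2})$, exact constant |
| Theorem 3 | Total risk, each batch | Convex, excess error $O(b^{-1})$ |

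**Contributions**

1. We prove that the single-pair objective collapses to the majority classifier on every SU problem, including separable ones. Although the objective is non-convex, all its stationary points with outputs in $[-1,1]$ are global minimizers.
2. We determine the asymptotic worst-case error of mini-batch risk correction with two unlabeled sources, and show that ReLU is an optimal correction.
3. We show that moving the correction outside the sum of the partial risks reduces the error to $O(1/b)$.

Section 2 discusses related works and Sect. 3 fixes notation. Section 4 derives the objective behind the triply stochastic gradient. The results are stated in Sect. 5, illustrated in Sect. 6 and proved in Sect. 7. Section 8 concludes.

## 2 Related works

### 2.1 Risk correction

Kiryo et al. (2017) introduced the ReLU correction for positive unlabeled (PU) learning. They observed that mini-batch training minimizes an upper bound on their estimator, and this upper bound is the object we study. Lu et al. (2020) introduced general correction functions for unlabeled-unlabeled (UU) learning, and Hammoudeh and Lowd (2020) used the absolute value for PU learning. Wang et al. (2026) survey later uses. The guarantees in these works concern a correction applied once to the whole sample.

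Cao et al. (2021) found a different collapse, for empirical risks built from one-sided similarity-confidence data. Applying a correction to the total risk is not new either (Ishida et al. 2020; Zhang et al. 2025). Our contribution there is the error bound.

### 2.2 Mini-batch bias

Plug-in gradients of a nonlinear function of an expectation are known to be biased. This motivates compositional methods (Wang et al. 2017), which have kernel versions (Bedi et al. 2019). Hu et al. (2020) and Levy et al. (2020) bound the bias of the objective value in related problems, typically by $O(b^{-1/2})$ in the non-smooth case.

In our setting, such a bound and the calibration inequality of Zhang (2004) give excess error $O(b^{-1/4})$. We know of no sharper distribution-free bound, lower bound or description of the minimizers.

## 3 Preliminaries

### 3.1 Binary classification

Let $P$ be the law of the input and $\eta(x)=\Pr(y=+1\mid x)$. The class priors $p=\pi_+$ and $q=\pi_-$ are known. We represent a model $f\in L^2(P)$ by its *score* $u=(1+f)/2$, and predict $+1$ when $u>1/2$.

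The squared loss $(yf-1)^2/4$ equals $(1-u)^2$ for $y=+1$ and $u^2$ for $y=-1$. The partial risks and their sum are
$$A(u)=\mathbb E[\eta(1-u)^2],\qquad B(u)=\mathbb E[(1-\eta)u^2],$$
$$R(u)=A(u)+B(u)=\mathbb E(u-\eta)^2+\mathbb E[\eta(1-\eta)].$$
The excess classification error is
$$\mathcal E(u)=\mathbb E\big[|2\eta-1|;\ \mathbf 1\{u>1/2\}\ne\mathbf 1\{\eta>1/2\}\big].$$

### 3.2 Similar unlabeled learning

Assume $1/2<p<1$, and put $\gamma=p-q$ and $s=p^2+q^2$. We will use
$$s-q=\gamma p,\qquad p-s=\gamma q,\qquad 2s-1=\gamma^2,\qquad 4qs=(1-\gamma)(1+\gamma^2)<1.$$
A member of a similar pair has law $P_S$, whose density with respect to $P$ is $r/s$, where $r=q+\gamma\eta\in[q,p]$ (Bao et al. 2018).

A batch consists of $b$ points from $P_S$ and $b$ points from $P$, all independent. Write $\hat{\mathbb E}_S$ and $\hat{\mathbb E}_U$ for the batch averages. Then
$$\hat A=\frac{s\hat{\mathbb E}_S(1-u)^2-q\hat{\mathbb E}_U(1-u)^2}{\gamma},\qquad \hat B=\frac{p\hat{\mathbb E}_Uu^2-s\hat{\mathbb E}_Su^2}{\gamma}$$
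are unbiased for $A(u)$ and $B(u)$.

A *consistent correction* is a non-negative Lipschitz function $\delta$ with $\delta(t)=t$ for $t\ge0$ (Lu et al. 2020). Write $t_\pm=\max(\pm t,0)$ and $\delta_\kappa(t)=t+\kappa t_-$. Thus $\delta_1$ is ReLU and $\delta_2$ is the absolute value.

### 3.3 Two unlabeled sources

SU learning is a case of UU learning (Lu et al. 2019). There the sources are $P_j=\pi_jP_++(1-\pi_j)P_-$ for $j=1,2$, where $P_\pm$ are the class-conditional laws, $\pi_1\neq\pi_2$ and $0<p<1$.

Choose coefficients, depending only on the priors, such that $\sum_j\sigma_jP_j=pP_+$ and $\sum_j\sigma'_jP_j=qP_-$. The estimators are $\hat A=\sum_j\sigma_j\hat{\mathbb E}_j(1-u)^2$ and $\hat B=\sum_j\sigma_j'\hat{\mathbb E}_ju^2$. Define
$$v_A^2=\sum_j\sigma_j^2\pi_j(1-\pi_j),\qquad v_B^2=\sum_j\sigma_j'^2\pi_j(1-\pi_j),\qquad v=\max(v_A,v_B).$$
For SU learning, $(\pi_1,\pi_2)=(p^2/s,p)$ and $v=p\sqrt q/\gamma$. For PU learning, $(\pi_1,\pi_2)=(1,p)$ and $v=\sqrt{pq}$.

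## 4 The objective behind the triply stochastic gradient

### 4.1 The mini-batch objective

The gradient of Shi et al. (2021, Eq. (19)) contains factors $\delta_1'$ and $\delta_2'$ whose arguments are not displayed. Their algorithm evaluates the model only on the current sample, so we read these factors as $\delta'(\hat A)$ and $\delta'(\hat B)$. This is also the explicit rule of Lu et al. (2020, Algorithm 1).

Averaging over the random features restores the kernel. Averaging over a fresh batch then gives a subgradient of
$$R_b(u)=\mathbb E\,\delta(\hat A)+\mathbb E\,\delta(\hat B)\ \ge\ R(u).$$
By contrast, correcting the population risks leaves $R$ unchanged, because $A,B\ge0$.

### 4.2 Stationary points for a single pair

Consider SU learning with $b=1$ and $\delta=|\cdot|$. If the similar point $x^s$ has score $a$ and the unlabeled point $x^u$ has score $c$, then
$$\hat A(a,c)=\frac{s(1-a)^2-q(1-c)^2}{\gamma},\qquad \hat B(a,c)=\frac{pc^2-sa^2}{\gamma}.$$

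Let $\theta=(\theta_A,\theta_B)$ be measurable $[0,1]$-valued functions of $(x^s,x^u)$. We call them *multipliers for $u$* if, almost everywhere, $\theta_A=1$ where $\hat A<0$ and $\theta_A=0$ where $\hat A>0$, and likewise for $\theta_B$ and $\hat B$. For any $\theta$, put
$$\alpha_S(x)=\int\theta_A(x,x')\,P(dx'),\qquad \alpha_U(x)=\int\theta_A(x',x)\,P_S(dx'),$$
and define $\beta_S,\beta_U$ from $\theta_B$ in the same way. The *effective class weights* $W_A,W_B$ are given by
$$\gamma W_A=\gamma\eta-2r\alpha_S+2q\alpha_U,\qquad \gamma W_B=\gamma(1-\eta)+2r\beta_S-2p\beta_U.\tag{1}$$
For integrable $g$, Fubini's theorem gives
$$\begin{aligned}\gamma\,\mathbb E[W_Ag]&=\mathbb E\big[(1-2\theta_A)(sg(x^s)-qg(x^u))\big],\\ \gamma\,\mathbb E[W_Bg]&=\mathbb E\big[(1-2\theta_B)(pg(x^u)-sg(x^s))\big].\end{aligned}\tag{2}$$
Consequently
$$L_\theta(u):=\mathbb E[W_A(1-u)^2+W_Bu^2]\le R_1(u),\tag{3}$$
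with equality exactly when $\theta$ are multipliers for $u$.

With kernel $k$, the mean triply stochastic gradient is $\int(W_Bu-W_A(1-u))(x)\,k(x,\cdot)\,P(dx)$. We call $u$ *stationary* if it has multipliers such that
$$W_A(1-u)=W_Bu\quad\text{almost everywhere}.\tag{4}$$
The Gaussian kernel embeds finite signed measures injectively, and its RKHS is dense in $L^2(P)$ (Sriperumbudur et al. 2011). For this kernel, (4) therefore says exactly that the mean gradient vanishes.

## 5 Error analysis

We begin with a single pair.

**Theorem 1 (Collapse)** *Consider any SU problem, with $b=1$ and $\delta=|\cdot|$.*

*(i) Every stationary model with $|f|\le1$ minimizes $R_1$ over $L^2(P)$ and satisfies $f\ge\gamma^2$ almost everywhere.*

*(ii) If $f_n$ is any minimizing sequence for $R_1$ in $L^2(P)$, then $P(\gamma^2-\varepsilon<f_n<1+\varepsilon)\to1$ for every $\varepsilon>0$. In particular, the classification error of $f_n$ tends to $\pi_-$.*

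**Remark 1** Let $\mathcal H$ be the Gaussian RKHS, and let $f_\lambda$ minimize $R_1+\frac\lambda2\|f\|_{\mathcal H}^2$ to within $\lambda$. Since $\mathcal H$ is dense and $R_1$ is continuous on $L^2(P)$, part (ii) applies as $\lambda\to0$. So the error of the regularized kernel solution tends to $\pi_-$, even when the Bayes error is zero. The theorem describes minimizers and stationary points. It makes no claim about the trajectory of the iterates.

For general $b$, call $u\in L^2(P)$ a *near-minimizer* if $R_b(u)\le R_b(u')+b^{-2}$ for every $[0,1]$-valued $u'$. Near-minimizers always exist. They include all minimizers, with or without the constraint $|f|\le1$. Let $\Phi$ be the standard normal distribution function, and set
$$c_0=\max_{t\ge0}t\,\Phi(-t)\approx0.170.$$
This constant also appears in agnostic learning (Kontorovich and Pinelis 2019).

**Theorem 2 (Exact error floor)** *Fix the priors of Sect. 3.3 and $\kappa\in[1,2]$, and let $b\to\infty$.*

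*(i) For $\delta=\delta_\kappa$, uniformly over all distributions and all near-minimizers,*
$$\mathcal E(u)\le\frac{4\kappa c_0v+o(1)}{\sqrt b}.$$

*(ii) Let $\delta\ge\delta_\kappa$ be any consistent correction. It may depend on $b$, provided its Lipschitz constant stays bounded. There are three-point distributions on which every near-minimizer satisfies*
$$\mathcal E(u)\ge\frac{4\kappa c_0v-o(1)}{\sqrt b}.$$

**Remark 2** Every consistent correction satisfies $\delta\ge\delta_1$. Hence ReLU is asymptotically optimal, and the absolute value has twice its error floor. To leading order, the absolute value needs batches four times as large for the same guarantee. For the mini-batch objective of Kiryo et al. (2017) with the squared loss, the floor is about $0.68\sqrt{\pi_+\pi_-/b}$.

**Remark 3** The proof shows that the correction acts like a pair of class costs, $1-\kappa\Phi(-\sqrt bA/v_A)$ and $1-\kappa\Phi(-\sqrt bB/v_B)$. Unequal costs move the decision threshold. The worst distributions depend on $b$ and have one partial risk of order $b^{-1/2}$. The exponential bias bounds of Kiryo et al. (2017) and Lu et al. (2020) give no decay in this regime.

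Remark 3 suggests giving both classes the same cost, which leads to $J_b(u)=\mathbb E(\hat A+\hat B)_+$.

**Theorem 3 (Correcting the total risk)** *For every SU problem, $J_b$ is convex and attains its minimum over $[0,1]$-valued scores. Every such minimizer satisfies $\mathcal E(u)\le C_p/b$, where $C_p$ depends only on $p$.*

**Remark 4** In TSGSU, this objective replaces both correction factors by $\mathbf 1\{\hat A+\hat B>0\}$, at no extra cost. Theorem 3 does not compare how well the two corrections control overfitting on a finite sample.

## 6 Examples

The following numbers come from formulas, not from experiments.

**A single pair.** Take separable classes with $p=0.7$. Let $u=p^2/(p^2+qs)$ on the positive class, and $\sqrt{s/p}$ times this value on the negative class. This score satisfies (4) with $\theta_A=0$, with $\theta_B=\gamma s/(2p^3)$ when $x^s$ is positive and $x^u$ is negative, and with $\theta_B=0$ otherwise. By Theorem 1 it is a global minimizer.

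| Model | $f$ on positives | $f$ on negatives | $R_1$ | Error |
|---|---|---|---|---|
| Perfect predictor | 1 | −1 | 1.115 | 0 |
| Best constant | 0.400 | 0.400 | 0.210 | 30% |
| Global minimizer | 0.476 | 0.343 | 0.183 | 30% |

The minimizer orders the classes correctly, but places both above the threshold.

**Large batches.** For $b=1000$ and the absolute value, the leading term of Theorem 2 is 8.2%, 4.1% and 2.6% at $p=0.6$, $0.7$ and $0.8$.

## 7 Detailed proofs

### 7.1 Proof of Theorem 1(i)

On $[0,1]^2$, both $\hat A(a,c)$ and $\hat B(a,c)$ are strictly decreasing in $a$ and strictly increasing in $c$. Moreover,
$$a\le c\quad\Longrightarrow\quad \hat A(a,c)\ge p(1-a)^2,\quad \hat B(a,c)\ge qc^2.\tag{5}$$

Let $u$ be stationary and $[0,1]$-valued, with essential infimum $z$ and essential supremum $Z$. After changes on null sets, the multiplier rules, (4) and $z\le u\le Z$ hold everywhere.

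Choose a sequence of points along which $u\to z$ and $\eta,\alpha_S,\alpha_U,\beta_S,\beta_U$ all converge. Call the limits the values *at the bottom*. Define the values *at the top* using $Z$. Equations (1) and (4) hold at both ends.

At any point or end with score $t$, the multiplier rules and Fatou's lemma give
$$\begin{aligned}P(\hat A(t,u)<0)&\le\alpha_S\le P(\hat A(t,u)\le0),\\ P_S(\hat A(u,t)<0)&\le\alpha_U\le P_S(\hat A(u,t)\le0).\end{aligned}\tag{6}$$
The same holds for $\beta_S,\beta_U$ with $\hat B$. Taking $g=1$ in (2) gives
$$\mathbb EW_A=p(1-2\mathbb E\theta_A),\qquad \mathbb EW_B=q(1-2\mathbb E\theta_B).\tag{7}$$

**Step 1: $z>0$ and $Z<1$.** Suppose $z=0$. At the bottom, and wherever $u=0$, we have $\alpha_S=0$ by (5) and $W_A=0$ by (4). Hence $\eta=\alpha_U=0$ there. By (6), $\hat A(Z,0)\ge0$, that is, $s(1-Z)^2\ge q$.

Strict monotonicity gives $\theta_A=0$ when $u(x^u)>0$. Together with $\alpha_U=0$ on $\{u=0\}$, this yields $\theta_A=0$ and $W_A=\eta$ almost everywhere. Since $\eta=0$ on $\{u=0\}$, that set has mass at most $q$, and $W_B\ge-1/\gamma$ on it. In particular $Z>0$. By (4) and (7),
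$$p\,\frac{1-Z}{Z}\le\mathbb E[W_B;u>0]\le q+\frac q\gamma=\frac{2pq}{\gamma}.$$
Thus $1-Z\le2q$. Then $q\le4sq^2$, contradicting $4qs<1$.

Suppose $Z=1$. At the top, and wherever $u=1$, we have $\beta_U=W_B=0$, so $\eta=1$ and $\beta_S=0$. As above, $pz^2\ge s$ and $W_B=1-\eta$ almost everywhere. Also $z<1$, since $q>0$. By (4),
$$\mathbb E[W_A;u<1]\ge\frac{qz}{1-z}>\frac{qz^2}{1-z^2}\ge\frac{qs}{p-s}=\frac s\gamma.$$
But (2) with $g=\mathbf 1\{u<1\}$ bounds the left side by $s/\gamma$, a contradiction.

**Step 2: inequalities at the ends.** By (5) and (6), $\alpha_S=\beta_S=0$ at the bottom and $\alpha_U=\beta_U=0$ at the top. Substituting in (4) gives
$$2q(1-z)\alpha_U+2pz\beta_U=\gamma(z-\eta)\le\gamma z\quad\text{at the bottom},\tag{8}$$
$$(1-Z)\alpha_S+Z\beta_S=\frac{\gamma(\eta-Z)}{2r}\le\frac{\gamma(1-Z)}{2p}\quad\text{at the top}.\tag{9}$$
The last inequality holds because $(\eta-Z)/(q+\gamma\eta)$ increases with $\eta$.

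**Step 3: the weights are non-negative.** By (4) and Step 1, $W_A$ and $W_B$ have the same sign. Suppose both are negative at a point $x$. In this step, $t=u(x)$, and $\eta$ and $r$ are evaluated at $x$.

Put $D=\{\hat A(t,u)\le0\}$ and $H=\{\hat B(u,t)\le0\}$. By (1) and (6),
$$P(D)>\frac{\gamma\eta}{2r},\qquad P_S(H)>\frac{\gamma(1-\eta)}{2p}.$$
Both sets are therefore non-empty. By (5), $u<t$ on $D$ and $u>t$ on $H$. It follows that $z<t<Z$, $\hat A(t,z)\le0$ and $\hat B(Z,t)\le0$.

On $H$, monotonicity gives $\hat A(u,z)<0$ and $\hat B(u,z)<0$. So $\alpha_U,\beta_U\ge P_S(H)$ at the bottom. Then (8) gives $(1-\eta)(q(1-z)+pz)<pz$, or
$$q(1-\eta)(1-z)<p\eta z.$$
On $D$, we have $\hat A(Z,u)<0$ and $\hat B(Z,u)<0$. So $\alpha_S,\beta_S\ge P(D)$ at the top. Then (9) gives $p\eta<r(1-Z)\le r(1-z)$. Since $r=p\eta+q(1-\eta)$, this says
$$p\eta z<q(1-\eta)(1-z).$$
The two inequalities contradict each other, so $W_A,W_B\ge0$.

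By (4), $u$ now minimizes the integrand of $L_\theta$ at every point. By (3), $R_1(u')\ge L_\theta(u')\ge L_\theta(u)=R_1(u)$ for every $u'\in L^2(P)$.

**Step 4: $Z\ge p$.** We have $\mathbb EW_A>0$, because $\mathbb E[W_A(1-u)^2]=\mathbb E|\hat A|\ge A(u)>0$. Suppose $Z<p$. Then (4) gives $\mathbb EW_B>(q/p)\mathbb EW_A$, and (7) gives $\mathbb E\theta_A>\mathbb E\theta_B$.

Some pair of scores $a,c\le Z$ therefore satisfies $\hat A(a,c)\le0\le\hat B(a,c)$. This means $\sqrt s(1-a)\le\sqrt q(1-c)$ and $\sqrt s\,a\le\sqrt p\,c$. Adding, squaring and using convexity, we obtain
$$q+\gamma p=s\le q(1-c)+pc=q+\gamma c.$$
Thus $c\ge p$, a contradiction.

**Step 5: $z\ge s$.** Let $\rho=\sqrt{p/s}$ and $G=\{u\le\rho z\}$. Outside $G$ we have $\hat B(u,z)<0$. By (8), $P_S(G)\ge1-\gamma/(2p)=1/(2p)$. Since $dP_S/dP\le p/s$, it follows that $P(G)\ge s/(2p^2)>1/2$.

By (9) and Step 4, $\beta_S<1/2$ at the top. So (6) yields a score $c\le\rho z$ with $\hat B(Z,c)\ge0$. Therefore
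$$p\le Z\le\rho c\le\rho^2z=pz/s.$$
This gives $z\ge s$, and hence $f\ge2s-1=\gamma^2$. $\square$

### 7.2 Proof of Theorem 1(ii)

Let $R_1^*$ be the infimum of $R_1$ over $L^2(P)$. The constant score $p$ shows that $R_1^*\le pq$.

**Step 1: a dual certificate.** Let $\mathcal F_n$ be generated by $\lfloor2^n\eta\rfloor$. Restricting to $\mathcal F_n$-measurable scores gives an SU problem on finitely many cells, with posterior $\mathbb E[\eta\mid\mathcal F_n]$. Minimize $R_1$ over the $[0,1]$-valued scores of this problem.

The objective is a finite sum of absolute values of smooth functions. Its first-order conditions give multipliers $\theta^n$ such that (4) holds where $0<u<1$, $W_A\le0$ where $u=0$, and $W_B\le0$ where $u=1$. Where $u=0$ we have $\alpha_S=0$, so $W_A\ge0$. Where $u=1$ we have $\beta_U=0$, so $W_B\ge0$. Thus the minimizer is stationary. By Sect. 7.1, its weights are non-negative and $L_{\theta^n}(u')\ge R_1^*$ for every $\mathcal F_n$-measurable $u'$.

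Let $\theta$ be a weak-$*$ subsequential limit of $\theta^n$. It is a function of $(\eta(x^s),\eta(x^u))$, so its weights are functions of $\eta$. Pass to the limit in (2) with $\mathcal F_k$-measurable $g$, and then let $k\to\infty$. This gives $W_A,W_B\ge0$ and
$$L_\theta(u')\ge R_1^*\tag{10}$$
for every square-integrable function $u'$ of $\eta$.

The integrand of $L_\theta$ is minimized pointwise by a bounded function of $\eta$. Hence (10) holds for all square-integrable scores, on any input space where $\eta$ has the same law.

**Step 2: the limit of a minimizing sequence.** Let $R_1(u_n)\to R_1^*$. Since $R_1\ge R$, the sequence is bounded in $L^2$. Consider any subsequential limit in law $(\eta,u)$ of $(\eta,u_n)$. Regard it as an SU problem on $[0,1]\times\mathbb R$, with the two coordinates as posterior and score.

The risk $R_1$ is the expectation of a continuous non-negative function of two independent copies of $(\eta,u)$. Hence $R_1(u)\le R_1^*$. By (3) and (10), $R_1(u)=L_\theta(u)=R_1^*$. So $\theta$ are multipliers for $u$, and $u$ minimizes $L_\theta$, which gives (4). Since the weights are non-negative, both vanish wherever $u\notin[0,1]$. As before, we discard the exceptional null sets.

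**Step 3: the limit takes values in $[0,1]$.** Suppose $M=\operatorname{ess\,sup}|1-u|\in(1,\infty]$. Choose points $x_j$ with $1<|1-u(x_j)|\to M$. Since $s>q$, (6) gives $\alpha_S(x_j)\to0$. Since $W_A(x_j)=0$, (1) gives $\alpha_U(x_j)\to0$. But $\alpha_U(x_j)\ge P_S(s(1-u)^2\le q)$, so this probability is zero. Then $R_1^*\ge A(u)\ge pq/s>pq$, which is impossible.

Suppose instead that $\operatorname{ess\,sup}|u|>1$. Along points approaching this supremum, $\beta_U\to0$ because $p>s$. Since $W_B=0$ there, also $\beta_S\to0$. But $\beta_S\ge P(pu^2\le s)$ at these points. Then $R_1^*\ge B(u)\ge qs/p>pq$, which is again impossible.

Thus $0\le u\le1$, and part (i) gives $s\le u\le1$. This holds for every subsequential limit, so the portmanteau theorem finishes the proof. $\square$

### 7.3 Proof of Theorem 2

Put $h=b^{-1/2}$, and let $\xi$ be standard normal. Constants $C$ depend only on the priors and the Lipschitz bound on $\delta$. For $x\ge0$ define
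$$\varphi_A(x)=\mathbb E\,\delta_\kappa(x+v_A\xi),\qquad w_A(x)=\varphi_A'(x)=1-\kappa\Phi(-x/v_A),$$
with $w_A\equiv1$ if $v_A=0$. Define $\varphi_B,w_B$ likewise. The functions $w_A,w_B$ are continuous and non-decreasing on $[0,\infty]$. They take values in $[0,1]$ and are positive for $x>0$. We will use Lemma 1, which is proved in Sect. 7.4.

Let $u$ be a near-minimizer, and put $\Delta=\mathbb E(u-\eta)^2$ and $\mu=\mathbb E[\eta^2(1-\eta)^2]$. Write $\hat A(\eta)=A(\eta)+hN$. Then $A(\eta)\ge\mu$ and $\mathbb EN^4\le C$, and
$$\hat A(\eta)_-\le\min(h|N|,\ h^4N^4/\mu^3).$$
The same holds for $\hat B$. Since $\Delta\le R_b(u)-R(\eta)$ and $\delta(t)-t\le Ct_-$, comparison with the score $\eta$ gives
$$\Delta\le h^4+C\min(h,\ h^4/\mu^3).\tag{11}$$

**Upper bound.** Take any sequence of distributions and near-minimizers. It suffices to prove the bound along a further subsequence of any given subsequence.

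Where $u$ and $\eta$ predict differently, $e=|2\eta-1|$ is at most $2|u-\eta|$. There
$$e=e(1-e^2)+e^3\le8|u-\eta|\,\eta(1-\eta)+4(u-\eta)^2.$$
Thus $\mathcal E(u)\le8\sqrt{\mu\Delta}+4\Delta$. If $\mu/h\to\infty$, then (11) gives $\mathcal E(u)=o(h)$. We may therefore assume $\mu=O(h)$, which implies $R(u)\le\Delta+\sqrt\mu\to0$.

Let $Q(u)=\varphi_A(A(u)/h)+\varphi_B(B(u)/h)$. By Lemma 1,
$$Q(u)\le Q(u')+o(1)\tag{12}$$
for every sequence of $[0,1]$-valued $u'$ with $R(u')\to0$. Clipping $u$ to $[0,1]$ preserves its predictions and does not increase $Q$ or $\Delta$. So we may assume that $u$ is $[0,1]$-valued and satisfies (11) and (12).

Let $E_+=\{u>1/2\ge\eta\}$ and $E_-=\{u\le1/2<\eta\}$. On these sets, either $|u-\eta|\ge1/4$ or $\eta\in[1/4,3/4]$. Their mass is therefore $O(\Delta+\mu)=O(h)$. Pass to a subsequence on which $A(u)/h\to\bar A$ and $B(u)/h\to\bar B$ in $[0,\infty]$, and
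$$\frac{\mathbb E[1-\eta;E_+]}h\to m_+,\quad\frac{\mathbb E[\eta;E_+]}h\to n_+,\quad\frac{\mathbb E[\eta;E_-]}h\to m_-,\quad\frac{\mathbb E[1-\eta;E_-]}h\to n_-.$$
Then $n_\pm\le m_\pm<\infty$, $m_+\le4\bar B$ and $m_-\le4\bar A$. Also
$$\mathcal E(u)/h\to(m_+-n_+)+(m_--n_-).$$

For $0<t<1/2$, take $u'=u-t\mathbf 1_{E_+}$. This raises $A$ by at most $(t+t^2)\mathbb E[\eta;E_+]$ and lowers $B$ by at least $(t-t^2)\mathbb E[1-\eta;E_+]$. Apply (12), let $b\to\infty$, divide by $t$ and let $t\to0$. Repeating the argument with $u+t\mathbf 1_{E_-}$, we obtain
$$w_A(\bar A)\,n_+\ge w_B(\bar B)\,m_+,\qquad w_B(\bar B)\,n_-\ge w_A(\bar A)\,m_-.$$

If $m_+>n_+$, then $\bar B>0$, and the first inequality forces $w_A(\bar A)>w_B(\bar B)$. Similarly, $m_->n_-$ forces $w_B(\bar B)>w_A(\bar A)$. So at most one of the two differences is positive.

If $m_+>n_+$, then $w_B(\bar B)<1$, so $\bar B<\infty$ and $v_B>0$. Hence
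$$m_+-n_+\le m_+(1-w_B(\bar B))\le4\kappa\bar B\,\Phi(-\bar B/v_B)\le4\kappa c_0v_B.$$
The other case gives $4\kappa c_0v_A$. This proves (i).

**Lower bound.** We may assume $v>0$. By exchanging the classes, we may also assume $v=v_B$. Let $t_*$ attain $c_0$, and put $B_*=vt_*$ and $w=w_B(B_*)\in(0,1)$.

Fix $u_0\in(1/2,1)$, and define $\eta_0$ and $m$ by
$$\eta_0(1-u_0)=w(1-\eta_0)u_0,\qquad m(1-\eta_0)u_0^2=B_*.$$
Take $u_0$ close enough to $1/2$ that $\eta_0<1/2$.

The distribution has points $x_+,x_0,x_-$, with posteriors $1$, $\eta_0$ and $\varepsilon=h^{3/4}$. The mass of $x_0$ is $mh$. The mass $\nu$ of $x_-$ solves $\nu(1-\varepsilon)+mh(1-\eta_0)=q$, and $x_+$ has the remaining mass. For large $b$ this is a distribution with prior $p$.

Let $u$ be a near-minimizer. By (11), $u$ is uniformly bounded, $u(x_-)=O(\sqrt h)$, $B(u)=O(h)$ and $R(u)\to0$. Suppose $u(x_0)\le1/2$, and put $t=\max(u(x_0),0)$.

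Define a competitor by $u'(x_+)=1$ and $u'(x_0)=u_0$, and choose $u'(x_-)\ge0$ so that $B(u')=\max(B(u),hB_*)$. Then $u'(x_-)=O(\sqrt h)$, so $u'$ is $[0,1]$-valued for large $b$. Since $\varepsilon\sqrt h=o(h)$,
$$A(u)\ge\nu\varepsilon+mh\eta_0(1-t)^2-o(h),\qquad A(u')=\nu\varepsilon+mh\eta_0(1-u_0)^2+o(h).$$
We always have $\mathbb E\delta(\hat A(u))\ge A(u)$. Since $A(u')/h\to\infty$, Lemma 1 gives $\mathbb E\delta(\hat A(u'))=A(u')+o(h)$.

For the other partial risk, put $\Psi(x)=h^{-1}\mathbb E\delta(h(x+v\xi))$. The function $\delta-\delta_\kappa$ is non-negative and vanishes on $[0,\infty)$. At each negative argument, the density of $x+v\xi$ decreases as $x\ge0$ increases. Hence $\Psi-\varphi_B$ is non-increasing on $[0,\infty)$.

Let $x=B(u)/h$, so that $x\ge m(1-\eta_0)t^2$. Convexity of $\varphi_B$ gives
$$\Psi(\max(x,B_*))-\Psi(x)\le w(B_*-x)_+\le wm(1-\eta_0)(u_0^2-t^2).$$
The quadratic $F(t)=\eta_0(1-t)^2+w(1-\eta_0)t^2$ is minimized at $u_0$, and its leading coefficient is at least $w$. Combining these estimates with Lemma 1,
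$$\frac{R_b(u)-R_b(u')}h\ge m\big(F(t)-F(u_0)\big)-o(1)\ge mw(u_0-1/2)^2-o(1).$$
For large $b$ this contradicts near-minimality.

So every near-minimizer has $u(x_0)>1/2$, and $\mathcal E(u)\ge mh(1-2\eta_0)$. As $u_0\downarrow1/2$, we have $\eta_0\to w/(1+w)$ and
$$m(1-2\eta_0)\to4B_*(1-w)=4\kappa c_0v.$$
Letting $u_0\downarrow1/2$ sufficiently slowly with $b$ proves (ii). $\square$

### 7.4 Lemma 1

**Lemma 1** *Let the distribution and the score depend on $b$, with $R(u)\to0$.*

*(a) If the scores are uniformly bounded and the corrections are uniformly Lipschitz, then $\mathbb E\delta(\hat A(u))=\mathbb E\delta(A(u)+hv_A\xi)+o(h)$.*

*(b) Without boundedness, $\mathbb E\,\hat A(u)_-\ge\mathbb E(A(u)+hv_A\xi)_--o(h)$.*

*The same statements hold for $B$.*

*Proof* The variable $N(u)=(\hat A(u)-A(u))/h$ is $h$ times a sum of $b$ centered i.i.d. terms. Note that $R(u)=\mathbb E(u-\mathbf 1\{y=+1\})^2$, and that each source reweights the two classes by bounded factors.

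For bounded scores, it follows that $(1-u)^2-\mathbf 1\{y=-1\}\to0$ in $L^2$ under each source. Hence $\operatorname{Var}N(u)\to v_A^2$. Lindeberg's theorem and the bounded second moments give $N(u)\to v_A\xi$ in Wasserstein-1 distance. This proves (a).

For (b), put $t=A(u)/h$ and $N^\circ=N(\eta)$. Fix $\epsilon>0$ and let $g(x)=\min(1,x_-/\epsilon)$. Then
$$(t+N(u))_-\ge-(t+N(u))\,g(t+N^\circ)\ge(t+N^\circ)_--\epsilon-(N(u)-N^\circ)\,g(t+N^\circ).$$
Write $N(u)-N^\circ=h\sum_iD_i$, where the $D_i$ are centered and i.i.d. They satisfy
$$\mathbb E|D_1|\le C\,\mathbb E|(1-u)^2-(1-\eta)^2|\to0.$$
Deleting the $i$th term of $N^\circ$ makes $g(t+N^\circ)$ independent of $D_i$ and changes it by at most $Ch/\epsilon$. Therefore
$$\big|\mathbb E[(N(u)-N^\circ)g(t+N^\circ)]\big|\le Cbh^2\,\mathbb E|D_1|/\epsilon\to0.$$
Since $R(\eta)\le R(u)\to0$, we also have $N^\circ\to v_A\xi$ in Wasserstein-1 distance. Letting $\epsilon\to0$ proves (b). The argument for $B$ is identical. $\square$

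### 7.5 Proof of Theorem 3

Here constants depend only on $p$, and we may assume that $b$ is large. We have $T:=\hat A+\hat B=b^{-1}\sum_iY_i$, where
$$\gamma Y_i=s(1-2u(x_i^s))+\gamma u(x_i^u)^2+2qu(x_i^u)-q.$$
As Bao et al. (2018) observed, this expression is convex in $u$. So $J_b=\mathbb ET_+$ is convex and continuous on $L^2(P)$. It attains its minimum on the weakly compact set of $[0,1]$-valued scores.

Let $u$ be a minimizer and $R=R(u)$. Since $|Y_i|\le2/\gamma$, replacing one sample changes $T$ by at most $\tau=4/(\gamma b)$. Put $g=\Pr(T>\tau)$ and $\omega=\Pr(|T|\le\tau)$. We first show that
$$g\ge1/4,\qquad \omega\le\frac{Ch^2}{h+R}.\tag{13}$$

If $R>pq/4$, this follows from Chebyshev's inequality and $R\le1$. Otherwise $\operatorname{sd}_P(u)\ge\sqrt{pq}-\sqrt R\ge\sqrt{pq}/2$. Since $dP_S/dP\ge q/s$, the standard deviation $V$ of $Y_1$ lies between two positive constants.

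We use the inequality of Nagaev (1965). For a standardized sum of $b$ i.i.d. variables with variance $V^2$ and third absolute central moment $m_3$, the distribution function at $x$ differs from $\Phi(x)$ by at most $Cm_3V^{-3}b^{-1/2}(1+|x|)^{-3}$.

The event $|T|\le\tau$ places the standardized sum in an interval of length $O(h)$ centered at $-R/(hV)$. Hence $\omega\le Ch/(1+R/h)$. The same inequality gives $g\ge1/2-Ch$. This proves (13).

Now let $d$ be a bounded direction, and let $T'$ be the derivative of $T$ along $d$. The one-sided derivative of $J_b$ is $\mathbb E[GT']$, where $G=\mathbf 1\{T>0\}+\mathbf 1\{T=0,T'>0\}$. Define
$$g_S(x)=\mathbb E[G\mid x_1^s=x],\qquad g_U(x)=\mathbb E[G\mid x_1^u=x].$$
By the replacement bound, both lie in $[g,g+\omega]$. By symmetry of the batch,
$$\mathbb E[GT']=\frac2\gamma\,\mathbb E\Big[d\,\big(\gamma g_U(u-\eta)-r(g_S-g_U)\big)\Big].$$

Take $\epsilon>\omega/(\gamma g)$. The directions $d=-\mathbf 1\{u>\eta+\epsilon\}$ and $d=\mathbf 1\{u<\eta-\epsilon\}$ are feasible. Each has a negative derivative unless its set is null. With (13), this gives
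$$|u-\eta|\le\epsilon_b:=\frac{Ch^2}{h+R}\le\frac14\quad\text{almost everywhere}.$$
Finally, $\mathbb E[\eta(1-\eta)]\le R$, so
$$\mathcal E(u)\le2\epsilon_b\,P(|\eta-1/2|\le1/4)\le\tfrac{32}3\,\epsilon_bR\le C/b.\qquad\square$$

## 8 Conclusion

When partial risks are corrected on each batch, the batch size changes the classifier being sought. For the squared loss and the absolute value correction, the single-pair SU objective always selects the majority class. With larger batches, the worst-case excess error is asymptotic to $4\kappa c_0v/\sqrt b$ for the corrections $\delta_\kappa$ with $1\le\kappa\le2$, and no consistent correction improves on ReLU. Correcting the total SU risk restores convexity and reduces this error to $O(1/b)$. Other losses, and repeated passes over a finite sample, are not covered by our analysis.
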